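\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{rmks}{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\vep}{\varepsilon}
\newcommand{\loss}{\operatorname{loss}}

\begin{document}
\title{Interactive Distributed Detection of Multiple Hypotheses: Exact Rates of Convergence to Centralized Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much communication is saved by interactive fusion when two sensors with conditionally independent observations test $M$ hypotheses. With $b$ bits exchanged in total, the error probability exceeds that of the centralized test by $2^{-\alpha b+o(b)}$. For regular models, including affinely independent signals in Gaussian noise, one-way fusion has $\alpha=2/(M-1)$ and unrestricted interaction has $\alpha=M/(M-1)$. Interaction therefore divides the required number of bits by exactly $M/2$ to first order. We also find the exact exponent of a single query and reply for every $M$; it is asymptotic to $\sqrt{2/M}$. For three hypotheses and $n$ messages the exponent is $3/2-1/(2^{n+1}-2)$, so every additional message improves it. For each $M\geq3$, the $n$-message exponent falls short of its limit by an amount of exact order $((M-2)/(M-1))^n$. The processes we construct are memoryless, while the converses hold for arbitrary rules. The factor $M/2$ extends to any number of sensors.
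\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a two-sensor tandem network, a sensor Y describes its observation to a fusion center (FC) X, which combines the description with its own data and decides. When the observations are conditionally independent and there are two hypotheses, the best description is a quantized likelihood ratio \cite{Tsi}. Akofor and Chen \cite{AC} compared this one-way architecture, the YX process, with an XYX process in which the FC speaks first. For binary hypotheses, they showed that the extra message can improve the fixed sample size test (see \cite{ZAC} for the Bayesian version) but leaves the large sample Neyman-Pearson exponent unchanged. They also introduced memoryless interactive fusion (MIF), in which a sensor responds only to its own observation and the latest message.

The fixed sample comparison in \cite{AC} gives the interactive system two bits and the one-way system one bit. It therefore does not tell us whether interaction is a good use of a limited channel. We count the bits in both directions, allow $M$ hypotheses, and ask
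\begin{enumerate}
\item whether interaction reduces the number of bits needed to come within $\delta$ of the centralized error probability, and by how much;
\item how the saving depends on the number of messages.
\end{enumerate}
For two hypotheses there is no saving at all. This case turns out to be exceptional. For fixed $M$ and $\delta\to0$, the number of bits needed is asymptotic to
\[
\frac{M-1}{2}\log\frac1\delta\quad\text{with one-way fusion},\qquad
\frac{M-1}{M}\log\frac1\delta\quad\text{with interaction}.
\]
The first coefficient grows linearly in $M$, and the second never reaches one. We find the coefficient of the XYX process exactly; it grows like $\sqrt{M/2}$. We also show that no fixed number of messages attains the interactive limit when $M\geq3$, and we find the geometric rate at which the limit is approached. For $M=3$ we obtain the exact coefficient for every number of messages.

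Our regime has fixed observations and a growing bit budget. It differs from regimes with a growing number of sensors, where feedback does not change the binary Neyman-Pearson exponent \cite{Tay} and sequential interaction changes the binary sample complexity by at most a constant factor \cite{KPJ}. Fine one-way quantization for detection is studied in \cite{Poor,GH}. The exponent $2/(M-1)$ is the one that such theory suggests, and it serves here as the baseline. Communication between scalar quantizers is treated in \cite{MGV,SG}. For single-item auctions, Blumrosen, Nisan and Segal \cite{BNS} obtain a loss quadratic in the quantization step and bound the gain of sequential over simultaneous bidding. Their two-bidder problem is a close relative of our case $M=2$. Benefits of interaction for block computation of functions appear in \cite{OR,MI}.

Our lower bounds begin from a quantitative form of the fooling set argument \cite{KN}, which Nisan and Segal \cite{NS} used for maximizing a sum of two private valuations. The closest precedent for the tradeoff with the number of messages is the work of Huang, Pettie, Zhang and Zhang \cite{HPZZ} on multiple equality testing. They prove lower bounds up to constant factors by keeping the two inputs equal on a shrinking set of coordinates and resampling the others. We use a resampling step of this kind. Here it must lose nothing in the exponent, and it must respect the order of the likelihoods, because a tie matters only if it involves the most probable hypotheses.

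Section \ref{sec:model} sets up the problem, states the main theorem, and disposes of the binary case. Section \ref{sec:ach} constructs the fusion processes, and Section \ref{sec:conv} proves the converses. Section \ref{sec:gen} treats several peripheral sensors, and Section \ref{sec:concl} concludes. Two lemmas are proved in the appendices.

\textbf{Notation:} \emph{We write $\log$ for the binary logarithm and $|A|$ for Lebesgue measure or, for finite sets, cardinality. Positive constants $c,C$ may change from line to line. They may depend on the model and on the number of messages, but not on the budget $b$ or on the fusion rules. We write $f\gtrsim g$ if $f\geq c(b+2)^{-C}g$.}

\section{The underlying decision problem}\label{sec:model}
Let $d=M-1\geq1$, and let $H_0,\dots,H_d$ have positive priors $\pi_i$. Under $H_i$, the observations of X and Y are independent, with positive densities $p_i$ and $q_i$ on standard Borel spaces. Evaluating these at the observations, define $x,y,z\in\R^d$ by
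\[
x_i=\ln\frac{\pi_ip_i}{\pi_0p_0},\qquad y_i=-\ln\frac{q_i}{q_0},\qquad z=x-y,
\]
with $x_0=y_0=z_0=0$. The posterior probability $P_i(z)$ of $H_i$ is proportional to $e^{z_i}$, so only differences of coordinates matter. With maxima and minima over $0,\dots,d$, put
\[
\ell_i(z)=\max_jz_j-z_i,\qquad \|z\|=\max_jz_j-\min_jz_j=\ell_i(z)+\ell_i(-z).
\]

In an \emph{$n$-message process}, the sensors speak alternately and Y speaks last. Each message is a measurable function of the sender's observation and the earlier messages. The FC then chooses a hypothesis $w$ from its observation and the transcript. Thus $n=1$ is the YX process and $n=2$ is the XYX process. The process \emph{uses $b$ bits} if it has at most $2^b$ possible transcripts. This includes all prefix-free schemes of total length at most $b$, even when the individual lengths depend on the conversation.

Since $x$ and $y$ are sufficient statistics, the rest of each observation only supplies private randomization. Any private or common randomization can be fixed without increasing the error probability. We therefore take all rules to be deterministic functions of $x$ and $y$. The excess over the centralized error probability is
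\begin{equation}\label{excess}
\Delta=\E\Big[\max_iP_i(z)\,\big(1-e^{-\ell_w(z)}\big)\Big]\leq\E\big[\min\{1,\ell_w(z)\}\big].
\end{equation}
Let $\Delta_n(b)$ be its infimum over $n$-message processes using $b$ bits, and let $\Delta_\infty(b)=\inf_n\Delta_n(b)$. We study
\[
\alpha_n=\lim_{b\to\infty}-\frac1b\log\Delta_n(b),\qquad n=1,2,\dots,\infty.
\]
An inequality for $\alpha_n$ is asserted for both the lower and the upper limit. An equality includes existence of the limit.

We call the model \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(A1)] The unconditional law of $z$ has a bounded density, and $\Pr(\|z\|>t)\leq Ce^{-ct}$ for all $t>0$.
\item[(A2)] Under $H_0$, the laws of $x$ and $y$ both dominate a positive multiple of Lebesgue measure on a common ball in $\R^d$.
\end{itemize}
The constructions use only (A1), and the converses use only (A2).

\begin{thm}\label{main}
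Consider a regular model with $M=d+1$ hypotheses.
\begin{enumerate}
\item[(i)] One-way fusion and unrestricted interaction have
\[
\alpha_1=\frac{2}{M-1},\qquad \alpha_\infty=\frac{M}{M-1}.
\]
\item[(ii)] The XYX process has
\[
\alpha_2=\max_{m\in\{1,\dots,d\}}\frac{4m}{2d+m(m-1)}.
\]
\item[(iii)] Let $M\geq3$, $\rho=(d-1)/d$, and $\vep_n=1/\big((d-1)(\rho^{-n}-1)\big)$. For every finite $n$,
\begin{equation}\label{gap}
\frac{\vep_n}{d}\;\leq\;\alpha_\infty-\alpha_n\;\leq\;\vep_n\sum_{k=2}^d\frac1k.
\end{equation}
For $M=3$ the two bounds coincide, and
\[
\alpha_n=\frac32-\frac1{2^{n+1}-2}.
\]
\end{enumerate}
\end{thm}
The lower bounds on the exponents are proved in Section \ref{sec:ach}, and the upper bounds in Section \ref{sec:conv}.

\subsection{Example: Known Signals in White Gaussian Noise}
Suppose each sensor observes one of $M$ known, affinely independent signal vectors in independent white Gaussian noise. Orthogonal signals are one instance. Then $x$ and $y$ are nondegenerate Gaussian vectors under each hypothesis, so the model is regular for all priors and noise levels. Theorem \ref{main} gives the following exponents.
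\[
\begin{array}{l|ccccc}
M&2&3&4&8&16\\\hline
\text{YX}&2&1&2/3&2/7&2/15\\
\text{XYX}&2&4/3&1&8/13&2/5\\
\text{unrestricted}&2&3/2&4/3&8/7&16/15
\end{array}
\]
With sixteen signals, for example, one query and reply needs asymptotically a third of the one-way bits, and unrestricted interaction needs an eighth.

\subsection{The binary case}
For $M=2$, equality of the exponents reflects an exact statement that needs no regularity. Its proof is a threshold count of the kind used in \cite{BNS}.

\begin{prp}\label{binary}
If $M=2$, then $\Delta_n(b)=\Delta_1(b)$ for all $n$ and $b$.
\end{prp}
\begin{IEEEproof}
Fix the fusion rule of a YX process. The contribution of each message to the error is an affine function of $e^{-y}$, integrated against the law of $y$ under $H_0$. Choosing the first minimizing message shows that any partition into $L$ cells can be replaced by at most $L$ intervals. This remains true when the laws of $x$ and $y$ are restricted to subsets.

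We show by induction on $n$, for all such restrictions, that $L$ transcripts can be replaced by at most $L$ one-way messages. Suppose the first message $m$ has $L_m$ continuations, so that $\sum_mL_m=L$. Replace the continuation after $m$ by an interval quantizer with at most $L_m$ cells. If Y spoke first, it now announces $m$ and the cell together. If X spoke first, Y announces its cell in the common refinement of these quantizers. The refinement has at most $1+\sum_m(L_m-1)\leq L$ cells, and it tells X the answer to whichever query X would have made.
\end{IEEEproof}
In particular, the proof shows that the one-bit XYX process of \cite{AC,ZAC} has no smaller Bayes error than the best one-way quantizer with three levels.

\section{Memoryless fusion by successive elimination}\label{sec:ach}
The sensors maintain a list of hypotheses that could still be the most probable, and they spend bits only on that list. On the list, their vectors nearly agree. The receiver can therefore supply the leading digits of the sender's coordinates, as in nested quantization \cite{ZSE}.

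\begin{prp}\label{ach}
Let $\theta_1,\dots,\theta_n\geq0$ sum to one, and let
\begin{equation}\label{path}
a(\theta)=\min_{d=k_0\geq k_1\geq\dots\geq k_n\geq1}\ \sum_{j=1}^n\theta_j\frac{k_j+1}{k_{j-1}},
\end{equation}
where the $k_j$ are integers. Under (A1), $\alpha_n\geq a(\theta)$. This bound is achieved by MIF with messages of fixed length.
\end{prp}
\begin{IEEEproof}
Let $\beta$ be large. Choose $r_0=C\beta$ so that $\Pr(\|z\|>r_0)\leq2^{-2\beta}$. Since $a(\theta)\leq2$, it suffices to analyze the event $\|z\|\leq r_0$. Starting from $S_0=\{0,\dots,d\}$, we maintain the property
\begin{equation}\label{inv}
S_j\text{ contains every maximizer of }z,\qquad \ell_i(z)\leq2r_j\ \text{ for }i\in S_j.
\end{equation}
Write $k_j=|S_j|-1$. Once a list is a singleton, it is simply passed on. Otherwise the sender of message $j$ sets
\[
r_j=r_{j-1}2^{-\lfloor\theta_j\beta/k_{j-1}\rfloor}.
\]
Let $\xi$ be its own vector and let $i_0=\min S_{j-1}$. It sends $S_{j-1}$, the integer $\log(r_0/r_{j-1})\leq\beta$, and the residues
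\[
\big\lfloor(\xi_i-\xi_{i_0})/r_j\big\rfloor\bmod\big(8r_{j-1}/r_j\big),\qquad i\in S_{j-1}\setminus\{i_0\}.
\]
This fits in a fixed length of $\theta_j\beta+O(\log\beta)$ bits.

By (\ref{inv}), each of these integer parts differs by at most $2r_{j-1}/r_j$ from the one computed with the receiver's vector. The receiver recovers it by taking the nearest integer with the stated residue. It thereby obtains estimates $\hat z_i$ of $z_i-z_{i_0}$, with $\hat z_{i_0}=0$, whose errors all lie in one interval of length $r_j$. It sets
\[
S_j=\Big\{i\in S_{j-1}:\ \hat z_i\geq\max_{i'\in S_{j-1}}\hat z_{i'}-r_j\Big\},
\]
which preserves (\ref{inv}). These operations use only the receiver's observation and the latest message, so the process is memoryless. The FC finally chooses any element of $S_n$.

There is no excess error if $S_n$ is a singleton. Fix a chain $S_0\supseteq\dots\supseteq S_n$ with $k_n\geq1$. The chain determines the radii $r_j$. Choose $i_*\in S_n$. If this chain occurs, then $|z_i-z_{i_*}|\leq2r_j$ whenever $i\in S_j$. Since $z$ has a bounded density, the probability of the chain is at most
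\[
Cr_0^d\prod_{j=1}^n(r_j/r_{j-1})^{k_j}.
\]
On this chain $\ell_w(z)\leq2r_n$, so its contribution to (\ref{excess}) is at most
\[
Cr_0^{d+1}\prod_{j=1}^n(r_j/r_{j-1})^{k_j+1}\leq C\beta^M2^{-a(\theta)\beta}.
\]
There are at most $(n+1)^M$ chains, and the total length is $\beta+O(\log\beta)$.
\end{IEEEproof}

We now choose $\theta$ to obtain the lower bounds in Theorem \ref{main}. For $n=1$, (\ref{path}) equals $2/d$. For $n=2$ and the allocation $(t,1-t)$, it equals $\min_{1\leq k\leq d}F_k(t)$, where
\begin{equation}\label{Fk}
F_k(t)=t\,\frac{k+1}{d}+(1-t)\,\frac2k.
\end{equation}
Put $t_m=2d/(2d+m(m-1))$. For $m\geq2$, we have $F_{m-1}(t)\leq F_m(t)$ exactly when $t\geq t_m$. Hence $\min_kF_k$ is piecewise linear, with nodes $0<t_d<\dots<t_1=1$. It has the same value at $0$ as at $1$, and its value at $t_m$ is $F_m(t_m)$. Consequently
\begin{equation}\label{maxmin}
\max_{0\leq t\leq1}\ \min_{1\leq k\leq d}F_k(t)=\max_{1\leq m\leq d}\frac{4m}{2d+m(m-1)}.
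\end{equation}

For $d\geq2$ and general $n$, take $\theta_j=\vep_n\rho^{j-n}$. These numbers sum to one, and their tails $\tau_j=\sum_{i>j}\theta_i$ satisfy $\theta_j=\vep_n+\tau_j/(d-1)$. For any sequence in (\ref{path}),
\[
\frac{k_j+1}{k_{j-1}}-\frac{d+1}{d}
=\sum_{i<j}\frac{k_{i-1}-k_i}{k_{i-1}k_i}-\frac{k_{j-1}-k_j}{k_{j-1}}.
\]
Multiplying by $\theta_j$ and summing gives
\[
\sum_j\theta_j\frac{k_j+1}{k_{j-1}}-\frac{d+1}{d}
=\sum_j\frac{k_{j-1}-k_j}{k_{j-1}}\Big(\frac{\tau_j}{k_j}-\theta_j\Big)
\geq-\vep_n\sum_{k=2}^d\frac1k.
\]
The inequality holds because every nonzero term has $k_j\leq d-1$, and because $(k_{j-1}-k_j)/k_{j-1}\leq\sum_{k=k_j+1}^{k_{j-1}}1/k$. This proves the right side of (\ref{gap}) with $M/d$ in place of $\alpha_\infty$. Letting $n\to\infty$ gives $\alpha_\infty\geq M/d$. For $d=1$, this already follows from $\alpha_1\geq2$.

\begin{rmks}~
\begin{enumerate}
\item For $M=3$, each message is asymptotically half as long as the preceding one. In the XYX process the FC sends two thirds of the bits.
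\item Equal lengths and the arithmetic-geometric mean inequality give $\alpha_n\geq(2/d)^{1/n}$. Thus $\lceil\log M\rceil$ messages already give an exponent of at least $1/2$.
\item The budget is a worst-case one. The errors arise from rare near-ties, and a constraint on expected length would be a different problem.
\end{enumerate}
\end{rmks}

\section{Limits on the performance of interactive fusion}\label{sec:conv}
Put $L=2^b$, $Q=[0,1]^d$, and $\K=\{x:\|x\|\leq M+1\}$. Translate $x$ and $y$ by the same vector and rescale them so that the ball in (A2) contains $\K$. The functions $\ell_i$ are positively homogeneous, and $1-e^{-t}\geq ct$ on bounded intervals of $t\geq0$. In the new coordinates, (\ref{excess}) therefore gives
\begin{equation}\label{local}
\Delta\geq c\,\loss(\K\times\K),\qquad
\loss(R)=\iint_R\ell_{w(x,y)}(x-y)\,dx\,dy.
\end{equation}

The inputs that produce a given transcript, or a given initial part of one, form a product set. This is because each message constrains only its sender's input. Fixing the decision as well, we partition $\K\times\K$ into at most $ML$ product sets on which $w$ is constant. We call them \emph{leaves}. No convexity or threshold structure of these sets is assumed.

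We use one elementary estimate repeatedly. If a measure $\nu$ on $\R^k$ has mass $s$ and density at most $\kappa$, then for every $u_0$,
\begin{equation}\label{spread}
\int\|u-u_0\|_\infty\,d\nu(u)\geq c\,s\,(s/\kappa)^{1/k}.
\end{equation}
Indeed, at least half of the mass lies outside the cube of volume $s/(2\kappa)$ centered at $u_0$.

\subsection{Unrestricted interaction}
\begin{prp}\label{unres}
Under (A2), $\Delta_\infty(b)\geq c\,2^{-bM/d}$.
\end{prp}
\begin{IEEEproof}
For a leaf $A\times B$, let $W=A\cap B\cap Q$. These sets partition $Q$. Exchanging $x$ and $y$ and using (\ref{spread}),
\[
\loss(A\times B)\geq\loss(W\times W)=\frac12\iint_{W\times W}\|x-y\|\,dx\,dy\geq c|W|^{2+1/d}.
\]
By convexity, the sum over at most $ML$ leaves is at least $cL^{-1-1/d}$. The constant does not depend on the number of messages.
\end{IEEEproof}

This argument uses inputs at which all hypotheses are tied. The number of messages becomes visible through partial ties. Call $(x,y)\in\K\times\K$ a \emph{tie on $S$} if every index in $S$ maximizes $x-y$. Fix $i_0\in S$ and describe a vector by its differences from coordinate $i_0$, writing $u$ for those in $S\setminus\{i_0\}$ and $v$ for the others. This change of coordinates preserves volume. A tie on $S$ is then a triple $(u,v,v')$ with
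\[
x=(u,v),\qquad y=(u,v'),\qquad v\leq v'\ \text{componentwise}.
\]
Densities of ties refer to these triples. The next lemma is proved in Appendix \ref{app:tie}.

\begin{lmm}[Loss caused by ties]\label{tie}
Let $|S|=k+1\geq2$. Consider at most $N$ disjoint product sets in $\K\times\K$, each with a constant decision. Suppose a random tie on $S$ lies in their union and has density at most $1/\omega$. Suppose also that, for each of the sets $R$, the measure $\Pr\big((x,y)\in R,\ u\in\cdot\,\big)$ has density at most $\kappa$. Then
\[
\sum_R\loss(R)\geq\frac{c\,\omega\,(\kappa N)^{-1-1/k}}{\log^3(2+N/\omega)}.
\]
\end{lmm}

\subsection{One-way fusion and the XYX process}
After the first message of an XYX process, Y faces a one-way problem in which $x$ is confined to some set $A$. The following bound holds for every shape of $A$. It is proved in Appendix \ref{app:cell}.

\begin{lmm}[One-way fusion on an arbitrary set]\label{cell}
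Let $A\subseteq Q$ with $|A|\geq1/(2L)$. Suppose that on $A\times\K$ the decision depends on $y$ only through a message with $D\leq L$ values. Then, for every $k\in\{1,\dots,d\}$,
\[
\loss(A\times\K)\gtrsim|A|^{1+(k+1)/d}D^{-2/k}.
\]
\end{lmm}

\begin{prp}
Under (A2), $\alpha_1\leq2/d$, and $\alpha_2$ is at most the value in (\ref{maxmin}).
\end{prp}
\begin{IEEEproof}
For YX, apply Lemma \ref{cell} with $A=Q$ and $k=d$.

For XYX, the first message partitions $Q$ into sets $A$. If $D_A$ is the number of possible replies, then $\sum_AD_A\leq L$. The sets of measure below $1/(2L)$ cover at most half of $Q$. Group the others dyadically by measure. For some $\lambda\in[1/(2L),1]$, the number of sets with $\lambda\leq|A|<2\lambda$ is $\gtrsim1/\lambda$. At least half of these have $D_A\lesssim L\lambda$. Summing Lemma \ref{cell} over them gives
\[
\Delta\gtrsim\lambda^{(k+1)/d}(L\lambda)^{-2/k}\qquad\text{for every }k.
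\]
Up to a factor of two, $\lambda=L^{-t}$ for some $t\in[0,1]$. Hence $\Delta\gtrsim L^{-\min_kF_k(t)}$, with $F_k$ as in (\ref{Fk}).
\end{IEEEproof}

\subsection{Multiple-step interactive fusion}
When all hypotheses are tied, a process must spend some bits on a coordinate that may prove irrelevant. We locate the message for which this is most costly. We then change the receiver's input so that the coordinate is irrelevant, without changing that message or any earlier one.

\begin{prp}\label{rounds}
Under (A2), for $d\geq2$ and every finite $n$,
\[
\Delta_n(b)\gtrsim2^{-b(M-\vep_n)/d}.
\]
\end{prp}
\begin{IEEEproof}
Let $\mathcal W_j$ be the partition of $Q$ according to the first $j$ messages on the input $(x,x)$. We may assume that every cell of $\mathcal W_n$ has measure at most $1/L$. To arrange this, let Y refine its last message so that a cell $W$ splits into $\lceil L|W|\rceil$ equal parts, and let X ignore the refinement. The loss is unchanged, and there are at most $2L$ transcripts.

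\emph{Step 1: choice of a coordinate.}
Put $t=2L^{-1/d}$. For $W\in\mathcal W_n$, let $W'$ consist of the points of $W$ through which all $d$ axis-parallel line sections of $W$ have length greater than $t$. The projection of $W'$ along each axis lies in a set of measure at most $|W|/t$. The Loomis-Whitney inequality \cite{LW} states that the $(d-1)$st power of the volume of a set in $\R^d$ is at most the product of the volumes of these $d$ projections. Thus
\[
|W'|^{d-1}\leq(|W|/t)^d\leq2^{-d}|W|^{d-1},
\]
and $|W'|\leq|W|/2$. In some direction, therefore, the sections have length at most $t$ on a subset of $Q$ of measure at least $1/(2d)$. Relabel so that this is direction $d$.

Let $a_j(x)$ be the length of the section through $x$, in this direction, of the cell of $\mathcal W_j$ containing $x$. Then $1=a_0\geq a_1\geq\dots\geq a_n$. Each cell of $\mathcal W_n$ contributes at most $1/(8dL)$ to the measure of $\{a_n<1/(8dL)\}$. Consequently
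\begin{equation}\label{an}
\frac1{8dL}\leq a_n(x)\leq2L^{-1/d}
\end{equation}
on a set of measure at least $1/(4d)$.

\emph{Step 2: choice of a message.}
For $x$ satisfying (\ref{an}), let $\Lambda=\max_{1\leq j\leq n}a_{j-1}a_j^{-1/\rho}$. Iterating $a_j\geq(a_{j-1}/\Lambda)^\rho$ gives $a_n\geq\Lambda^{-\sigma}$, where
\[
\sigma=\rho+\dots+\rho^n=(d-1)(1-\rho^n).
\]
Hence $\Lambda\geq cL^{1/(d\sigma)}$. Group these points by a maximizing index $j$ and by the dyadic sizes of $a_{j-1}$ and $a_j$. There are $O(n(b+2)^2)$ groups. We obtain a set $G$ with $|G|\gtrsim1$, an index $j$, and numbers $\eta,\eta'\geq c/L$ such that
\begin{equation}\label{levels}
\eta\leq a_{j-1}<2\eta,\quad \eta'\leq a_j<2\eta'\quad\text{on }G,\qquad
\eta\,(\eta')^{-1/\rho}\geq cL^{1/(d\sigma)}.
\end{equation}

\emph{Step 3: construction of ties.}
Write $x=(u,v)$ with $v=x_d$. Let $\Omega$ be the set of triples $(u,v,v')$ with $v\leq v'$ such that $(u,v)$ and $(u,v')$ lie in $G$ and in the same cell of $\mathcal W_{j-1}$. These are ties on $S=\{0,\dots,d-1\}$.

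For fixed $u$, at most $1/\eta$ cells of $\mathcal W_{j-1}$ meet the section $G_u$, since each has a section of length at least $\eta$. Two applications of the Cauchy-Schwarz inequality give
\[
|\Omega|\geq\frac\eta2\int|G_u|^2\,du\geq\frac\eta2|G|^2\gtrsim\eta.
\]

Run the process on a tie $(x,y)$ from $\Omega$. By the product property, its first $j-1$ messages are those of $(x,x)$ and also those of $(y,y)$. Let $\xi\in\{x,y\}$ be the input of the sender of message $j$. That message depends only on $\xi$ and the earlier messages, so it is the same as on $(\xi,\xi)$. A leaf therefore determines the sender's cell in $\mathcal W_j$ and the receiver's cell in $\mathcal W_{j-1}$. By (\ref{levels}), for a fixed leaf and fixed $u$, the possible pairs $(v,v')$ have area at most $4\eta\eta'$.

Apply Lemma \ref{tie} to the uniform distribution on $\Omega$, with
\[
k=d-1,\qquad N=2ML,\qquad \omega=|\Omega|\gtrsim\eta,\qquad \kappa=4\eta\eta'/|\Omega|\lesssim\eta'.
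\]
Since $1+1/k=1/\rho$, (\ref{local}) and (\ref{levels}) yield
\[
\Delta\gtrsim\eta\,(\eta'L)^{-1/\rho}\gtrsim L^{-1/\rho+1/(d\sigma)}.
\]
Finally,
\[
\frac1\rho-\frac1{d\sigma}=\frac d{d-1}-\frac1{d(d-1)}-\frac{\vep_n}{d}=\frac{M-\vep_n}{d}.
\]
\end{IEEEproof}
Together with Section \ref{sec:ach}, the three propositions of this section prove Theorem \ref{main}.

\section{Generalization to $K$ peripheral sensors}\label{sec:gen}
Let the FC communicate with sensors $\mathrm Y_1,\dots,\mathrm Y_K$, with all observations conditionally independent. Define $y^s$ for sensor $s$ as before, so that $z=x-\sum_sy^s$. In one-way fusion, each peripheral sensor sends one message based on its own observation. In interactive fusion, messages are broadcast and the transcript determines who speaks next. In both cases there are at most $2^b$ transcripts.

We retain (A1). In place of (A2), we assume there are points $\bar x=\sum_s\bar y^s$ near which the respective laws under $H_0$ dominate a positive multiple of Lebesgue measure. The Gaussian example satisfies both conditions.

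\begin{thm}\label{many}
The exponent of the excess error is $2/(K(M-1))$ for one-way fusion and $M/(K(M-1))$ for interactive fusion. The latter is approached by processes in which the peripheral sensors hear only the FC, and the number of bits sent by the FC does not grow with $b$.
\end{thm}
\begin{IEEEproof}
\emph{Achievability.}
Modify the process of Proposition \ref{ach} as follows. In stage $j$, every peripheral sensor sends its integer parts modulo $8Kr_{j-1}/r_j$. The FC adds the residues. If (\ref{inv}) holds with $2Kr_{j-1}$ in place of $2r_{j-1}$, its own vector confines each sum to at most $4Kr_{j-1}/r_j+K+1$ consecutive integers, so it recovers the sum. The estimation errors lie in an interval of length $Kr_j$. The FC forms $S_j$ with tolerance $Kr_j$, which preserves the modified invariant, and broadcasts $S_j$ in $M$ bits. The sensors compute the radii from the successive lists.

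The same error estimate applies, and the total length is $K\beta+O(1)$. The exponent is thus at least $a(\theta)/K$. One stage needs no feedback and gives $2/(Kd)$. Increasing the number of stages approaches $M/(Kd)$.

\emph{One-way converse.}
Some sensor $s$ has at most $2^{b/K}$ messages. Give all the other observations to the FC. The pair $x-\sum_{s'\neq s}y^{s'}$ and $y^s$ satisfies (A2), so the two-sensor converse bounds the exponent by $2/(Kd)$.

\emph{Interactive converse.}
Let $\xi^0=x-\bar x$ and $\xi^s=\bar y^s-y^s$, so that $z=\sum_{s=0}^K\xi^s$. After rescaling, $\Delta$ is at least a constant times the integral of $\ell_w(z)$ over $\{\|\xi^s\|\leq K\text{ for all }s\}$. Write $\loss(R)$ for the part of this integral over $R$. Leaves are now products of $K+1$ sets.

Draw $\xi^1,\dots,\xi^K$ independently and uniformly from $Q$, and set $\xi^0=-\sum_{s\geq1}\xi^s$. Any $K$ of these $K+1$ vectors have joint density at most one. Split the leaves according to $\xi^1$ so that each has probability at most $1/L$. There are then at most $(M+1)L$ leaves.

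Let $f_R^s\leq1$ be the density of $\Pr(R,\ \xi^s\in\cdot\,)$, and let $f^s$ be its value at the random leaf and the random point. Since $f_R^s$ has integral $\Pr(R)$, for each $r$,
\[
\E\Big[\Pr(R)^{1-K}\prod_{s\neq r}f^s\Big]\leq\sum_R\Pr(R)=1.
\]
By Markov's inequality, with probability at least $3/4$ we have $\prod_{s\neq r}f^s\leq CL^{1-K}$ for all $r$. Multiplying these inequalities and taking the $K$th root gives $\prod_sf^s\leq CL^{1/K-K}$. Also, for small enough $c$, all $f^s$ exceed $c/L$ with probability at least $3/4$. Dyadic grouping now yields an event $\mathcal E$ of probability $\gtrsim1$ and numbers $t_s$ such that $t_s\leq f^s<2t_s$ on $\mathcal E$, with
\[
\prod_{s=0}^Kt_s\leq CL^{1/K-K},\qquad\text{and hence}\qquad \min_st_s\leq CL^{1/K-1}.
\]

Fix a leaf with $\sigma_R=\Pr(\mathcal E\cap R)>0$. Redraw the $K+1$ vectors independently from their conditional marginals given $\mathcal E\cap R$. The resulting point lies in $R$, and its $s$th component has density at most $2t_s/\sigma_R$. Its sum $z$ has mean zero and density at most $2\min_st_s/\sigma_R$. Using $z_0=0$ and (\ref{spread}),
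\[
\E\,\ell_w(z)=\E\max_iz_i\geq\tfrac12\max_i\E|z_i|\geq c\Big(\frac{\sigma_R}{\min_st_s}\Big)^{1/d}.
\]
Dividing by the bound on the product density gives
\[
\loss(R)\geq c\,\sigma_R^{K+1+1/d}\,L^{K-1/K+(1-1/K)/d}.
\]
Since $\sum_R\sigma_R\gtrsim1$, convexity gives $\sum_R\sigma_R^{K+1+1/d}\gtrsim L^{-K-1/d}$. Therefore $\Delta\gtrsim L^{-(d+1)/(Kd)}$, with constants independent of the number of messages.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
At equal total communication, interaction between two conditionally independent sensors is of no use for a binary test. For $M$ hypotheses in a regular model, it reduces the number of bits needed to approach centralized performance by the factor $M/2$, whatever the number of sensors. With two sensors, the XYX process achieves a factor asymptotic to $\sqrt{M/2}$. Memoryless processes approach the full factor, and for $M\geq3$ no fixed number of messages reaches it.

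We have not found the exact value of $\alpha_n$ when both $M\geq4$ and $3\leq n<\infty$. In that range, (\ref{gap}) determines $\alpha_\infty-\alpha_n$ up to a factor depending only on $M$. Models whose likelihood vectors lie on a lower-dimensional set, such as $M\geq3$ signal levels in scalar Gaussian noise, are outside our assumptions.

\appendices
\section{Proof of Lemma \ref{tie}}\label{app:tie}
Let $f_R(u,v)$, $g_R(u,v')$ and $h_R(u)$ be the densities of $x$, $y$ and $u$ on the event $(x,y)\in R$, without normalization. Write $f,g,h$ for their values at the random tie and its set $R$. Since the tie has density at most $1/\omega$,
\[
\E\Big[\frac{fg}{h}\Big]\leq\frac1\omega\sum_R\int_{h_R>0}\frac{f_R(u,v)\,g_R(u,v')}{h_R(u)}\,du\,dv\,dv'=\frac1\omega.
\]
As $h\leq\kappa$, we have $fg\leq4\kappa/\omega$ with probability at least $3/4$. Moreover $f\leq C/\omega$, and $f\geq1/(4N|\K|)$ with probability at least $3/4$. Put $J=\log(2+N/\omega)$. Grouping $f$ dyadically, we find $t>0$ such that the event
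\[
\mathcal E=\{t\leq f<2t,\ \ g\leq4\kappa/(\omega t)\}
\]
has probability at least $c/J$.

Let $\mu_R$ be the law of the tie restricted to $\mathcal E\cap R$, and let $s_R$ be its mass. Its $x$, $y$ and $u$ marginals have densities at most $2t$, $4\kappa/(\omega t)$ and $\kappa$, respectively. If $(x,y)$ and $(\tilde x,\tilde y)$ lie in the product set $R$, so does $(x,\tilde y)$. Hence, with $w$ the decision on $R$,
\begin{equation}\label{cross}
\loss(R)\geq\frac{\omega}{8\kappa}\iint\ell_w(x-\tilde y)\,d\mu_R(x,y)\,d\mu_R(\tilde x,\tilde y).
\end{equation}
Let $\zeta=x-\tilde y$ and $\tilde\zeta=\tilde x-y$, normalized to vanish at $i_0$. Because both original pairs are ties on $S$, the vector $\zeta+\tilde\zeta$ is zero on $S$ and nonpositive elsewhere. Whatever $w$ is,
\[
\ell_w(\zeta)+\ell_w(\tilde\zeta)\geq\max_{i\in S}\zeta_i-\min_{i\in S}\zeta_i\geq\|u-\tilde u\|_\infty.
\]
Symmetrizing (\ref{cross}) and applying (\ref{spread}) gives $\loss(R)\geq c\,\omega\,\kappa^{-1-1/k}s_R^{2+1/k}$. Since $\sum_Rs_R\geq c/J$, convexity gives $\sum_Rs_R^{2+1/k}\geq cJ^{-3}N^{-1-1/k}$. The lemma follows. \hfill$\blacksquare$

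\section{Proof of Lemma \ref{cell}}\label{app:cell}
We need a single $y$ that creates a different tie with each of several points of $A$. The following fact supplies it. It is a form of the tropical Cramer rule \cite{RST}, and we include a proof.

\begin{lmm}\label{trop}
Let $|S|=k+1$ and $x^1,\dots,x^k\in\R^S$. There are $y\in\R^S$ and a spanning tree on $S$, with edges $e_1,\dots,e_k$, such that both ends of $e_m$ maximize $x^m-y$ for each $m$.
\end{lmm}
\begin{IEEEproof}
Maximize $\sum_{m,i}\gamma_{mi}x^m_i$ over nonnegative $k\times(k+1)$ matrices with row sums $k+1$ and column sums $k$. The support of an optimal vertex is a forest in the bipartite graph of rows and columns. A component with $r$ rows and $s$ columns satisfies $r(k+1)=sk$, which forces $r=k$ and $s=k+1$. The support is therefore a tree with $2k$ edges.

No entry exceeds $k$, so every row has at least two nonzero entries, and hence exactly two. Let $e_m$ join the two columns used by row $m$. These edges form a spanning tree on $S$. Linear programming duality gives numbers $a_m,y_i$ with $a_m+y_i\geq x^m_i$, and with equality on the support.
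\end{IEEEproof}

For a pair $e=\{i,i'\}$ with $i<i'$, write $x_e=x_i-x_{i'}$. The differences along any spanning tree of the hypotheses form a volume-preserving coordinate system.

\emph{Step 1: choice of $k+1$ hypotheses.}
Let $\phi_e$ be the density of $x_e\in[-1,1]$ when $x$ is uniform on $A$. Then $\phi_e\leq C/|A|$. With probability at least $1/2$, we have $\phi_e(x_e)\geq1/(2M^2)$ for all pairs $e$. Dyadic grouping gives a set $A'\subseteq A$ with $|A'|\gtrsim|A|$ and numbers $\lambda_e\in[c|A|,C]$ such that
\[
1/\lambda_e\leq\phi_e(x_e)<2/\lambda_e\qquad\text{for all }x\in A'\text{ and all }e.
\]
On $A'$, the difference $x_e$ is confined to a set of length at most $\lambda_e$. Under the uniform distribution on $A'$, its density is $\lesssim1/\lambda_e$.

For a set $T$ of edges, let $\lambda(T)=\prod_{e\in T}\lambda_e$. Every spanning tree $T$ on all $M$ hypotheses has $\lambda(T)\geq|A'|$. Take a spanning tree $T_0$ minimizing $\lambda$, delete its $k$ edges with the largest $\lambda_e$, and let $S$ contain one vertex from each of the $k+1$ components. Any spanning tree $T$ on $S$ reconnects these components. By minimality, $\lambda(T)$ is at least the product over the deleted edges. Thus
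\begin{equation}\label{tree}
\lambda(T)\geq\lambda(T_0)^{k/d}\gtrsim|A|^{k/d}\qquad\text{for every spanning tree $T$ on $S$.}
\end{equation}

\emph{Step 2: choice of a distribution for $y$.}
Draw $x^1,\dots,x^k$ independently and uniformly from $A'$, and fix $i_*\in S$. Given an ordered spanning tree $T=(e_1,\dots,e_k)$ on $S$, define $y$ by
\[
y_{e_m}=x^m_{e_m}\quad(1\leq m\leq k),\qquad y_i-y_{i_*}\ \text{uniform on }[1,2]\quad(i\notin S),
\]
where the uniform variables are independent of each other and of the $x^m$. Then $\|y\|\leq k+2$, so $y\in\K$. Since $\|x^m\|\leq1$, no index outside $S$ exceeds $i_*$ in $x^m-y$. By Lemma \ref{trop}, one of the finitely many ordered trees makes the event
\[
\mathcal G=\{(x^m,y)\text{ is a tie on }e_m\text{ for every }m\}
\]
have probability at least a constant $c_0>0$. Fix this tree and put $V=\lambda(T)$.

We do not yet condition on $\mathcal G$. By independence, the vector $y_T=(y_{e_1},\dots,y_{e_k})$ has a density $h\lesssim1/V$. The pair $(x^m,y)$ is determined by $x^m$, the differences $y_e$ for $e\in T\setminus\{e_m\}$, and the coordinates outside $S$. These variables are independent, and they are related to the coordinates $(u,v,v')$ for $e_m$ by a volume-preserving linear map. The density of $(x^m,y)$ in those coordinates is therefore
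\begin{equation}\label{pairdens}
\lesssim\frac{\lambda_{e_m}}{|A|\,V}.
\end{equation}

\emph{Step 3: choice of a poorly described edge.}
Split the cells of Y's message so that each cell $B$ has probability $s_B\leq1/D$. At most $2D$ cells result. Let $\psi_{B,m}$ be the density of $\Pr(y\in B,\ y_{e_m}\in\cdot\,)$, and let $\psi_m$ be its value at the random cell and point. The density of $y_T$ on the event $y\in B$ is at most $h$, and each $\psi_{B,m}$ has integral $s_B$. Hence
\[
\E\Big[\frac{\psi_1\cdots\psi_k}{s_B^{k-1}\,h(y_T)}\Big]\leq\sum_Bs_B=1.
\]
Outside an event of probability $c_0/2$, it follows that $\psi_1\cdots\psi_k\lesssim D^{1-k}/V$, and so
\[
\prod_{m=1}^k\lambda_{e_m}(\psi_mD)^2\lesssim D^2/V.
\]
Some factor is at most the geometric mean. Thus there is a fixed $m$ such that, with probability at least $c_0/(2k)$, the event $\mathcal G$ occurs and
\begin{equation}\label{poor}
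(\psi_mD)^2\lesssim\frac{(D^2/V)^{1/k}}{\lambda_{e_m}}.
\end{equation}

Condition on this event. The pair $(x^m,y)$ is now a random tie on $e_m$. The cell $B$ and the decision partition $A\times\K$ into at most $2MD$ product sets. By (\ref{pairdens}) and (\ref{poor}), Lemma \ref{tie} applies to the two-element set $e_m$ with
\[
N=2MD,\qquad \omega\gtrsim\frac{|A|V}{\lambda_{e_m}},\qquad (\kappa N)^2\lesssim\frac{(D^2/V)^{1/k}}{\lambda_{e_m}}.
\]
The logarithm in that lemma is $O(b+2)$. Using (\ref{tree}), we conclude that
\[
\loss(A\times\K)\gtrsim\omega(\kappa N)^{-2}\gtrsim|A|\,V^{1+1/k}D^{-2/k}\gtrsim|A|^{1+(k+1)/d}D^{-2/k}.
\]
\hfill$\blacksquare$

\end{document}
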